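# WHEN DOES ONE CONSTANT SUFFICE FOR EXTENDED BAUM TRANSFORMATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extended Baum (EB) transformations are the standard tool for discriminative training of Gaussian models. One EB step is known to increase a smooth objective if its constant $C$ is large enough, but the threshold depends on the current parameters. This paper decides when one constant serves for an entire run of maximum mutual information training, for classifiers with one full covariance Gaussian per class and optimized priors. For almost every training sample the answer is an explicit semidefinite feasibility condition. If it holds, large constants give growth at every step and convergence to the global supremum on an open set of initial points. If it fails, then for every large constant almost every run produces an invalid covariance or falls below its initial objective value. The usual safeguard for positive variances does not prevent the fall. Six points on a line already give an example that is stable under perturbation.

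## 1. INTRODUCTION

Let $y_1,\dots,y_N\in\mathbb R^n$ be a training sample with labels $k_i\in\{1,\dots,J\}$, where $J\ge2$ and class $j$ has $N_j\ge1$ points. Let $z_{ij}=\mathcal N(y_i;\mu_j,\Sigma_j)$. For a function $F(z)$ put $c_{ij}=z_{ij}\,\partial F/\partial z_{ij}$.

**1.1. The transformations.** With constants $C_j>0$, the EB update is

$$
\mu_j'=\frac{\sum_i c_{ij}y_i+C_j\mu_j}{\sum_i c_{ij}+C_j},\qquad
\Sigma_j'=\frac{\sum_i c_{ij}y_iy_i^\top+C_j(\mu_j\mu_j^\top+\Sigma_j)}{\sum_i c_{ij}+C_j}-\mu_j'\mu_j'^\top. \tag{1}
$$

We take $C_j=C\kappa_j$ with fixed $\kappa_j>0$. A common constant corresponds to $\kappa_j=1$.

**1.2. The objective.** We use the maximum mutual information criterion with the class priors at their optimum:

$$
F(z)=\max_{w>0}\ \sum_i\log\frac{w_{k_i}z_{ik_i}}{\sum_j w_jz_{ij}}. \tag{2}
$$

As a function of $\log w$ modulo constants, the sum has a negative definite Hessian and tends to $-\infty$ at infinity. So the maximizer is unique up to scale, and $F$ is real analytic. Let $p_{ij}$ be the posterior of class $j$ at $y_i$ for this maximizer. Then

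$$
c_{ij}=\mathbf 1[k_i=j]-p_{ij},\qquad \sum_jc_{ij}=0,\qquad \sum_ic_{ij}=0. \tag{3}
$$

**1.3. Earlier work and results.** The growth transformation of Baum and Eagon [5] was extended to rational functions in [7]. Normandin [13] obtained Gaussian updates by a discrete approximation in which the constant tends to infinity. Kanevsky [10] proved for general smooth objectives that, away from fixed points,

$$
F(z')-F(z)=T/C+o(1/C),\qquad T>0. \tag{4}
$$

Another existence proof for a finite constant is in [4], and rules that choose the step from the current parameters are in [1, 6, 8, 14]. Result (4) gives no constant valid along a whole orbit. In practice one fixes $C$ for the run and uses the rule of Woodland and Povey [17],

$$
C_j=\max(C\kappa_j,\ 2d_j). \tag{5}
$$

Here $d_j$ is the infimum of the positive constants that keep $\Sigma_j'$ positive definite, and $\kappa_j$ is the denominator occupancy $\sum_ip_{ij}$, which for (2) equals $N_j$. Wegmann [16] records the expectation that a large $C$ makes each iteration increase the criterion. He also points out that convergence of the iterates had been assumed rather than studied.

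We show that almost every sample splits into clusters of mutually confusable classes, with different clusters strictly separated by quadrics (Lemma 1). The main results are the following.

* **An exact criterion (Theorem 3).** A growth estimate of the form (4) holds along whole orbits, for some constant and a set of initial points of positive measure, if and only if the clusters satisfy condition $(*)$ of Section 2.
* **Loss of all progress (Theorem 4).** Suppose $(*)$ fails, as it does whenever two clusters each contain more than one class. Prescribe any level and any compact set of initial points. For every sufficiently large $C$, almost every run with rule (5) falls below that level.

The reason is that separating the clusters forces the covariances of some confusable classes to degenerate, which makes their relative motion unstable for any fixed $C$.

The splitting of a sample into overlapping and separable parts goes back to [3]; see also [9]. For gradient descent, unstable fixed points are known to have basins of measure zero [2, 11], and the stability threshold of mirror descent is studied in [15]. We borrow the strategy of [2, 11]. Here, however, there is no fixed point, the derivative of the map is unbounded, and the individual Gaussians need not converge.

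## 2. REDUCTION TO CLUSTERS

Write $x=(1,y^\top)^\top$, with coordinates indexed from $0$, and call the $(0,0)$ entry of a matrix its *corner*. Put

$$
M_j=\begin{pmatrix}1&\mu_j^\top\\ \mu_j&\Sigma_j+\mu_j\mu_j^\top\end{pmatrix},\quad P_j=M_j^{-1},\quad G_j=\sum_ic_{ij}x_ix_i^\top,\quad R_j=P_j^{1/2}G_jP_j^{1/2}.
$$

The parameter space $\Theta$ is the convex set of tuples of positive definite matrices with corner $1$, equipped with Lebesgue measure. We use the Frobenius norm for matrices and the maximum over components for tuples. By (3), the transformation (1) is

$$
M_j'=M_j+G_j/C_j. \tag{6}
$$

When $C_j=C\kappa_j$, it preserves $\sum_j\kappa_jM_j$. We denote an orbit by $M(t)$ and attach a subscript $t$ to scalar quantities evaluated on it.

The score $\ell_j(y)=\log(w_j\mathcal N(y;\mu_j,\Sigma_j))$ has the form $\beta_j-\frac12x^\top P_jx$. For any tuple $Q$ of symmetric matrices, let $\Phi(Q)$ be the conditional log-likelihood of the scores $\beta_j-\frac12x^\top Q_jx$, maximized over $\beta$. Then $\Phi$ is concave, $F(M)=\Phi(P)$, and $\nabla\Phi(P)=-G/2$. If $M'\in\Theta$, then

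$$
\operatorname{tr}\big(G_j(P_j-P_j')\big)=\operatorname{tr}\big(R_j^2(C_jI+R_j)^{-1}\big). \tag{7}
$$

Hence the coefficient in (4) is $T=\sum_j\|R_j\|^2/(2\kappa_j)$.

Call a tuple $u=(u_1,\dots,u_J)$ of polynomials of degree at most two *compatible* if $u_{k_i}(y_i)\ge u_j(y_i)$ for all $i,j$. Two classes are *confusable*, written $j\sim k$, if $u_j=u_k$ for every compatible tuple. The equivalence classes are *clusters*, and $g(j)$ is the cluster of $j$. A cluster is *mixed* if it has at least two classes.

A pair $(i,j)$ is *inner* if $j\sim k_i$ and *cross* otherwise. A compatible tuple is *separating* if its inequality is strict at every cross pair. The sample is *regular* if it has a separating tuple.

**Lemma 1.** *For fixed labels, every sample outside a proper algebraic subset of $(\mathbb R^n)^N$ is regular.*

**Proof.** We use the self-stress device of rigidity theory. For a set $A$ of pairs, consider the linear map
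$$
v\mapsto\big((v_{k_i}-v_j)(y_i)\big)_{(i,j)\in A}
$$
on tuples of polynomials of degree at most two. Outside a proper algebraic set of samples, each of these finitely many maps has its largest possible rank. Take such a sample.

Let $A$ consist of the pairs where every compatible tuple gives equality, and let $V$ be the kernel of the corresponding map. A sum of compatible tuples gives a compatible $u$ that is strict outside $A$. If $v$ satisfies the inequalities on $A$, then $v+Lu$ is compatible for large $L$, so $v\in V$. By Stiemke's theorem of the alternative there are $\tau_{ij}>0$ with
$$
\sum_A\tau_{ij}(v_{k_i}-v_j)(y_i)=0\quad\text{for every tuple }v.
$$

Fix $v\in V$ and move the points to $y_i+s\nabla v_{k_i}(y_i)$. The rank is constant near $s=0$, so $v$ extends to a smooth curve in the moving kernel. Differentiate its defining equations and sum them with the weights $\tau_{ij}$. The derivative of the curve drops out, leaving
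$$
\sum_A\tau_{ij}\,\big[(\nabla v_{k_i}-\nabla v_j)\cdot\nabla v_{k_i}\big](y_i)=0.
$$
The polynomials $|\nabla v_j|^2$ also have degree at most two, so
$$
\sum_A\tau_{ij}\big(|\nabla v_{k_i}|^2-|\nabla v_j|^2\big)(y_i)=0.
$$
Twice the first identity minus the second gives $\sum_A\tau_{ij}|\nabla(v_{k_i}-v_j)(y_i)|^2=0$.

Thus $V$ is closed under partial differentiation. For $v\in V$ and $(i,j)\in A$, all derivatives of $v_{k_i}-v_j$ therefore vanish at $y_i$, so $v_{k_i}=v_j$. Compatible tuples belong to $V$. Hence all pairs in $A$ are inner, and $u$ is separating. Q.E.D.

From now on the sample is regular. Our criterion is the following semidefinite feasibility condition.

> $(*)$ There is a separating tuple in which every $u_j$ is concave, and $u_j$ is constant whenever $j$ belongs to a mixed cluster.

It holds if there is only one cluster: take $u=0$. It holds if no cluster is mixed: subtract a large multiple of $|y|^2$ from all members of a separating tuple. In particular, it holds when $J=2$. It fails if two clusters are mixed, since each of two constants would have to exceed the other.

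**Example.** Take any six points $y_1<\dots<y_6$ on the line, with labels $3,1,2,1,2,3$. For a compatible tuple, $u_1-u_2$ has weakly alternating signs at the four middle points. Its third divided difference is zero, so $u_1=u_2$. A separating tuple is given by $u_1=u_2=0$ and a convex quadratic $u_3$ with a root in each outer gap. So the sample is regular, with clusters $\{1,2\}$ and $\{3\}$. No concave function exceeds a constant at both ends and lies below it in the middle. Hence $(*)$ fails.

We next collect some estimates. Given $B>0$, call $M\in\Theta$ *admissible* if
$$
F(M)\ge-B,\qquad \operatorname{tr}\sum_j\kappa_jM_j\le B.
$$
The letter $K$ denotes positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the sample, $\kappa$ and $B$.

If a tuple $v$ satisfies the compatibility inequalities at all inner pairs, adding a large multiple of a separating tuple makes it compatible. So $v_j=v_k$ whenever $j\sim k$. Compactness of the unit sphere modulo such tuples gives, for every $v$ and any fixed norm on polynomials,

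$$
\max_{j\sim k}\|v_j-v_k\|\le K\max_{(i,j)\text{ inner}}(v_j-v_{k_i})(y_i). \tag{8}
$$

At an admissible point we have $\|M_j\|\le K$, $P_j\succeq I/K$ and $\|G_j\|\le K\|R_j\|$. Since $\operatorname{tr}(G_jP_j)=\operatorname{tr}R_j$, concavity gives

$$
\Phi(Q)\le F(M)+K(1+\|Q\|)\sqrt{T(M)}. \tag{9}
$$

**Lemma 2.** *For any $M,\tilde M\in\Theta$ we have $|\log p_{ij}-\log\tilde p_{ij}|\le K\|P-\tilde P\|$, where $K$ depends only on the sample.*

**Proof.** Let $\eta=\max_{i,j}\frac12|x_i^\top(P_j-\tilde P_j)x_i|$, and sort the numbers $\beta_j-\tilde\beta_j$. Suppose two consecutive ones differ by more than $2\eta$. At every $y_i$, the classes above this gap then have larger total posterior under $M$ than under $\tilde M$. This contradicts $\sum_ip_{ij}=\sum_i\tilde p_{ij}=N_j$. So for each $i$ the numbers $(\ell_j-\tilde\ell_j)(y_i)$ lie in an interval of length $2J\eta$, which proves the bound. Q.E.D.

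For a cluster $g$ define the pooled quantities
$$
\kappa_g=\sum_{j\in g}\kappa_j,\qquad \omega_j=\kappa_j/\kappa_{g(j)},\qquad S_g=\sum_{j\in g}\omega_jM_j,\qquad W_g=S_g^{-1}.
$$

**Lemma 3.** *At an admissible point, $p_{ij}\ge1/K$ for inner pairs. For $j,k\in g$, the quantities*
$$
\|P_j-P_k\|,\quad|\beta_j-\beta_k|,\quad\|S_gP_j\|,\quad\|W_gM_j\|,\quad\|P_j-W_g\|
$$
*are at most $K$.*

**Proof.** Since $p_{ik_i}\ge e^{-B}$, inequality (8) bounds the coefficients of $\ell_j-\ell_k$. This gives the bound on inner posteriors and bounds all entries of $P_j-P_k$ except the corner. We also have

$$
(M_je_0)^\top(P_j-P_k)(M_ke_0)=e_0^\top(M_k-M_j)e_0=0. \tag{10}
$$

Both vectors on the left are bounded and have zeroth entry $1$. So the corner is bounded, and hence so is $\beta_j-\beta_k$.

The matrix $S_gP_k=I+\sum_{j\in g}\omega_jM_j(P_k-P_j)$ is bounded. Its determinant is at least $\omega_k^{n+1}$, so its inverse $M_kW_g$ is bounded. Finally, $P_k-W_g=\sum_{j\in g}\omega_jW_gM_j(P_k-P_j)$. Q.E.D.

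## 3. EB FOR SEPARATED CLUSTERS

In this section there are at least two clusters. We show that the posteriors of cross pairs decay much faster than the covariances degenerate. The argument does not assume that $F$ increases.

For a tuple $Q$ of symmetric matrices indexed by clusters, put
$$
a_{ij}(Q)=\tfrac12x_i^\top(Q_{g(j)}-Q_{g(k_i)})x_i,\qquad
m(Q)=\sup_b\min_{(i,j)\text{ cross}}\big(a_{ij}(Q)+b_{g(k_i)}-b_{g(j)}\big).
$$
The *margin* $m$ is finite, as one sees from two cross pairs in opposite directions. It is concave, Lipschitz and positively homogeneous. Regularity gives a tuple $Q^*$ with $m(Q^*)\ge1$. By adding a common multiple of $I$ we make it positive definite. Define also
$$
\varepsilon=\sum_{\text{cross}}p_{ij},\qquad s=\frac\varepsilon C,\qquad \lambda(Q)=\frac1\varepsilon\sum_{\text{cross}}p_{ij}a_{ij}(Q),
$$
$$
\langle Q,S\rangle=\tfrac12\sum_g\kappa_g\operatorname{tr}(Q_gS_g),\qquad \Psi(S)=-\tfrac12\sum_g\kappa_g\log\det S_g.
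$$
The number $\nu=\langle W,S\rangle=\frac{n+1}2\sum_g\kappa_g$ is a constant.

For any numbers $f_{ig}$ we have
$$
\sum_{i,j}c_{ij}f_{i,g(j)}=\sum_{\text{cross}}p_{ij}(f_{i,g(k_i)}-f_{i,g(j)}).
$$
Taking $f_{ig}=b_g$ and using (3) shows that the offsets $b$ average to zero. Thus $\lambda(Q)\ge m(Q)$. Taking $f_{ig}=-\frac12x_i^\top Q_gx_i$ gives

$$
\langle Q,S-S'\rangle=s\lambda(Q)\ge s\,m(Q),\qquad \|S'-S\|\le K_0s, \tag{11}
$$

where $K_0$ depends only on the sample and $\kappa$. If the orbit stays in $\Theta$ up to time $t_2$, summation yields

$$
m(Q)\sum_{t_1\le r<t_2}s_r\le\langle Q,S(t_1)\rangle\qquad\text{for all }Q\succeq0. \tag{12}
$$

With $Q=Q^*$ this bounds $\sum_rs_r$ independently of $C$. With $Q=W(t_1)$ the right side is $\nu$; this is the familiar barrier inequality of [12].

**Lemma 4.** *At an admissible point,*
$$
\log(1/\varepsilon)-K\le m(W)\le\lambda(W)\le\log(1/\varepsilon)+K.
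$$

**Proof.** Let $b_g=\beta_j$ for some $j\in g$. By Lemma 3, every cross pair satisfies
$$
-\log p_{ij}=a_{ij}(W)+b_{g(k_i)}-b_{g(j)}+O(1).
$$
The first inequality follows from $p_{ij}\le\varepsilon$. For the last, average with the weights $p_{ij}/\varepsilon$, whose entropy is at most $\log(NJ)$. Q.E.D.

Write $m_t=m(W(t))$ and $h_t=\max(1,m_0,\dots,m_t)$.

**Theorem 1.** *Let $\Omega\subset\Theta$ be compact and let $B>0$. There are $C_0$ and $K$ such that, if $C\ge C_0$, $M(0)\in\Omega$ and $M(0),\dots,M(t)$ are admissible, then*

$$
\varepsilon_t\|W(t)\|^2\le K h_t^Ke^{-h_t}. \tag{13}
$$

*In particular, the left side is bounded independently of $C$ and $t$. It tends to zero if the entire orbit is admissible.*

**Proof.** Constants may depend on $\Omega$. Call step $r$ *short* if $\|W(r+1)-W(r)\|\le1$. We first prove (13), with $K$ independent of $C$, assuming that all steps $r<t$ are short. Put $h=h_t$. By Lemma 4 there is a constant $\delta\ge1$ such that

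$$
|m_{r+1}-m_r|\le\delta,\qquad \Psi_{r+1}-\Psi_r\le s_r\lambda_r(W(r+1))\le s_r(m_r+\delta). \tag{14}
$$

The bound on $\Psi$ uses its convexity and (11).

**Step 1: The precisions are polynomial in $h$.** We have $\sum_{r<t}s_r\le K$. For an integer $q\ge0$, consider the times $r<t$ with $2^q\le m_r<2^{q+1}$. Apply (12) from the first of them, with $Q$ equal to $W$ at that time. Their $s_r$ sum to at most $\nu2^{-q}$, so they contribute at most $2\nu$ to $\sum s_rm_r$. Since the matrices $S_g$ are bounded above, (14) gives

$$
\Psi_r\le K+K\log h,\qquad\|W(r)\|\le Kh^K\qquad(r\le t). \tag{15}
$$

**Step 2: Distances to the level sets of the margin.** Define
$$
D(S,Q)=\tfrac12\sum_g\kappa_g\big[\operatorname{tr}(Q_gS_g)-\log\det(Q_gS_g)-n-1\big],
$$
$$
D_r(L)=\inf\{D(S(r),Q):Q\succ0,\ m(Q)\ge L\}.
$$
The function $D_r$ is nonnegative, nondecreasing and convex, and it vanishes for $L\le m_r$. It has three further properties.

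(a) If $r<t$ and $L\ge m_r+\delta$, then $D_{r+1}(L)\le D_r(L)$. Indeed, when $m(Q)\ge L$, (11) and (14) give
$$
D(S(r+1),Q)-D(S(r),Q)=\Psi_{r+1}-\Psi_r-s_r\lambda_r(Q)\le s_r(m_r+\delta-L).
$$

(b) If $L\le h$, then $D_r(L)\le Kh$. To see this, take $Q=hQ^*$ and use (15).

(c) $D_r(m_r+\delta)\ge h^{-K}/K$. Indeed, any feasible $Q$ has $\|Q_g-W_g\|\ge1/K$ for some $g$. Then $S_g^{1/2}Q_gS_g^{1/2}$ has an eigenvalue $\rho$ with $|\rho-1|\ge1/(K\|W\|)$. Now use (15) and $\rho-1-\log\rho\ge\frac14\min(1,(\rho-1)^2)$.

**Step 3: The margin stays close to its record.** We claim that

$$
m_t\ge h-K-K\log h. \tag{16}
$$

If $h=1$, this follows from Lemma 4 and $\varepsilon\le N$. Otherwise the margin equals $h$ at some time up to $t$.

Put $L_q=h-2q\delta$. For each integer $q\ge1$ with $m_t<L_q$, let $t_q$ be the least time such that $m_r<L_q$ throughout $[t_q,t]$. These times are positive and nondecreasing in $q$, and $L_q-\delta\le m_{t_q}<L_q$ by (14). Set $E_q=D_{t_q}(L_q+\delta)$.

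If $t_{q+1}$ is defined, (a) gives $D_{t_{q+1}}(L_q+\delta)\le E_q$. The convex function $D_{t_{q+1}}$ vanishes at $L_{q+1}-\delta$. The midpoint of $L_{q+1}-\delta$ and $L_q+\delta$ is $L_{q+1}+\delta$. Therefore $E_{q+1}\le E_q/2$.

By (b), $E_1\le Kh$, and by (c), $E_q\ge h^{-K}/K$. Hence $q\le K+K\log h$, which proves (16). Together, (15), (16) and Lemma 4 give (13).

**Step 4: Induction.** By (13), $\varepsilon_t\|W(t)\|^2\le K$. For large $C$, (11) then gives $\|W(t)\|\,\|S(t+1)-S(t)\|\le1/2$, and consequently
$$
\|W(t+1)-W(t)\|\le2\|W(t)\|^2K_0\varepsilon_t/C\le K/C.
$$
So step $t$ is short once $C\ge C_0$, with $C_0$ independent of $t$. This closes the induction.

On an infinite admissible orbit, $\sum\varepsilon_t<\infty$ by (12). Lemma 4 then gives $h_t\to\infty$. Q.E.D.

## 4. EB FOR CONFUSABLE CLASSES

**Theorem 2.** *Suppose $(*)$ fails, and let $C>0$ be arbitrary. The initial points whose orbits stay in $\Theta$ and satisfy*
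$$
\inf_tF_t>-\infty,\qquad\varepsilon_t\|W(t)\|^2\to0
$$
*form a set of measure zero.*

**Proof.** Since $(*)$ fails, there are at least two clusters. Each orbit in question is admissible for some integer $B$.

**Step 1: A mixed cluster degenerates.** By (11) and (12), $S(t)$ converges and $\varepsilon_t\to0$. Thus $m_t\to\infty$.

Suppose the limit is nonsingular on every mixed cluster. Obtain $Q$ from $W(t)$ by replacing the components of mixed clusters by zero. This is a bounded change, so $m(Q)>0$ for large $t$. For suitable $b$, the tuple $u_j=b_{g(j)}-\frac12x^\top Q_{g(j)}x$ then satisfies $(*)$, a contradiction.

Fix $B$ and a positive semidefinite tuple $S^*$, with corners $1$, that is singular on a mixed cluster $g_0$. Let $\mathcal E$ be the Borel set of points whose whole forward orbit is admissible and satisfies
$$
\|S(t)-S^*\|\le\gamma,\qquad\varepsilon_t\|W(t)\|^2\le\gamma\qquad(t\ge0).
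$$
In Steps 2–4 we prove that $\mathcal E$ is null for small $\gamma$. Constants may now depend on $C$ and $S^*$. They do not depend on $\gamma$ or on the parameter $\alpha$ below.

**Step 2: Comparison of two points.** For $M,\tilde M\in\mathcal E$, let $\Delta$ denote a quantity at $M$ minus the same quantity at $\tilde M$. Put
$$
X=\max_{j\sim k}\|\Delta(P_j-P_k)\|_\circ,\qquad Y=\|\Delta M\|+\|\Delta W\|,
$$
where $\|\cdot\|_\circ$ omits the corner. Lemma 3 gives $X\le K$. We claim that

$$
\|\Delta P\|\le K(X+Y), \tag{17}
$$

$$
\sum_j\operatorname{tr}(\Delta G_j\,\Delta P_j)\ge X^2/K. \tag{18}
$$

Subtracting (10) at the two points gives $(M_je_0)^\top\Delta(P_j-P_k)(M_ke_0)=O(Y)$ for $j\sim k$. Hence $\|\Delta(P_j-P_k)\|\le K(X+Y)$.

Next, $\Delta M_j=-M_j\,\Delta P_j\,\tilde M_j$ and $\Delta S_g=-S_g\,\Delta W_g\,\tilde S_g$. For $k\in g$, Lemma 3 therefore gives
$$
\Delta W_g=\sum_{j\in g}\omega_jW_gM_j\,\Delta P_j\,\tilde M_j\tilde W_g=\mathcal L(\Delta P_k)+O(X+Y),
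$$
where $\mathcal L(Z)=\sum_{j\in g}\omega_jW_gM_jZ\tilde M_j\tilde W_g$ acts on all square matrices. This operator is bounded by Lemma 3. Its matrix is $(W_g\otimes\tilde W_g)\sum_{j\in g}\omega_jM_j\otimes\tilde M_j$, so
$$
\det\mathcal L\ge\omega_k^{(n+1)^2}\big[\det(W_gM_k)\det(\tilde W_g\tilde M_k)\big]^{n+1}\ge1/K.
$$
Thus $\mathcal L^{-1}$ is bounded, and (17) follows.

For (18), identities (3) give
$$
\sum_j\operatorname{tr}(\Delta G_j\,\Delta P_j)=2\sum_{i,j}\Delta p_{ij}\,\Delta\log p_{ij}.
$$
All terms on the right are nonnegative. By Lemma 3, an inner term is at least $(\Delta\log p_{ij})^2/K$. Inequality (8), applied to $\Delta\ell$, gives $X\le K\max_{\text{inner}}|\Delta\log p_{ij}|$. This proves (18).

**Step 3: An expanding cone.** Let $\gamma\le\alpha\le1$, and suppose that

$$
X>0,\qquad Y\le\alpha X. \tag{19}
$$

Primes denote the images of the two points, which also lie in $\mathcal E$. By (17) and Lemma 2, the norms of $\Delta P$, $\Delta G$ and $\Delta M'$ are at most $KX$.

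Put $H=S'-S$. It is a linear combination of the cross posteriors with fixed matrix coefficients. Thus $\|H\|\le K\varepsilon$, and Lemma 2 gives $\|\Delta H\|\le K\max(\varepsilon,\tilde\varepsilon)X$. In each cluster,
$$
\Delta W'=(W'S)\,\Delta W\,(\tilde S\tilde W')-W'\,\Delta H\,\tilde W'.
$$
For small $\gamma$, the matrix $W'S=(I+WH)^{-1}$ is bounded and $\|W'\|\le K\|W\|$. The same holds at $\tilde M$. Moreover, $\|W\|$ and $\|\tilde W\|$ are comparable, because both are at least $1/K$ and $\|\Delta W\|\le X\le K$. The last term is therefore $O(\gamma X)$. We conclude that

$$
Y'\le KX. \tag{20}
$$

We now bound $X'$ from below. For $j\in g$, Lemma 3 gives
$$
S_g\,\Delta P_j\,\tilde S_g=-(S_gP_j)\,\Delta M_j\,(\tilde P_j\tilde S_g)=O(\alpha X).
$$
Hence $S_g^*\,\Delta P_j\,S_g^*=O(\alpha X)$. Let $\Pi_g$ be the orthogonal projection onto the range of $S_g^*$, and put $Z_j=\Delta P_j-\Pi_g\,\Delta P_j\,\Pi_g$. Then
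$$
Z_j=\Delta P_j+O(\alpha X),\qquad \|Z_j\|\le KX,\qquad S_g^*Z_jS_g^*=0.
$$
The last identity and Lemma 3 yield
$$
\tilde M_j'Z_jM_j'=(\tilde M_j'\tilde W_g')(\tilde S_g'Z_jS_g')(W_g'M_j')=O(\gamma X).
$$
Consequently,
$$
\operatorname{tr}(\Delta M_j'\,Z_j)=-\operatorname{tr}(\Delta P_j'\,\tilde M_j'Z_jM_j')=O(\gamma X\|\Delta P'\|).
$$
Insert $\Delta G_j=C\kappa_j(\Delta M_j'-\Delta M_j)$ into (18). We obtain
$$
X^2/K\le K\gamma X\|\Delta P'\|+K\alpha X^2.
$$
Fix $\alpha$ small enough to absorb the last term. Then $\|\Delta P'\|\ge X/(K\gamma)$. Applying (17) to the images and using (20), we get
$$
X'\ge X/(K\gamma)-KX.
$$
For $\gamma$ sufficiently small compared with $\alpha$, it follows that $X'\ge2X$ and $Y'\le\alpha X'$. The argument can be repeated indefinitely, which contradicts $X\le K$. So no two points of $\mathcal E$ satisfy (19).

**Step 4: The set $\mathcal E$ is null.** Choose a unit vector $v\in\ker S_{g_0}^*$. Let $v_\circ$ be $v$ with its zeroth entry replaced by zero. Since the corner of $S^*_{g_0}$ is $1$, we have $v_\circ\ne0$.

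Fix distinct $j,k\in g_0$. Suppose two points of $\mathcal E$ differ only by
$$
\Delta M_j=\theta\,v_\circ v_\circ^\top/\kappa_j,\qquad\Delta M_k=-\theta\,v_\circ v_\circ^\top/\kappa_k,\qquad\theta\ne0.
$$
Then $\Delta W=0$ and $0<Y\le K|\theta|$. Also $M_jv=(M_jW_{g_0})S_{g_0}v=O(\gamma)$, and likewise $\tilde M_jv=O(\gamma)$. By (17),
$$
|\theta|\,|v_\circ|^4/\kappa_j=|v^\top\Delta M_j\,v|=|(M_jv)^\top\Delta P_j\,(\tilde M_jv)|\le K\gamma^2(X+Y).
$$
For small $\gamma$ this implies (19), which is impossible. Every line in this fixed direction therefore meets $\mathcal E$ at most once. By Fubini's theorem, $\mathcal E$ is null.

**Step 5: Return to the initial point.** For each integer $B$, countably many of the open balls with centers $S^*$ and radii $\gamma(S^*,B)$ cover all the limits allowed by Step 1. So every orbit in the theorem eventually enters one of countably many null sets.

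It remains to see that preimages of null sets under (6) are null. The map is analytic on the connected set $\Theta$. At the point $\mu_j=0$, $\Sigma_j=\sigma^2I$, a variation $dM_j$ with zero corner gives $dP_j=-P_j\,dM_j\,P_j=O(\sigma^{-2}\|dM_j\|)$ as $\sigma\to\infty$. By Lemma 2, the derivative of (6) there tends to the identity. Its determinant is thus not identically zero, so the map is a local diffeomorphism outside a null set. The claim follows. Q.E.D.

## 5. EB WITH A FIXED CONSTANT

**Theorem 3.** *For a regular sample the following are equivalent.*

*(i) Condition $(*)$ holds.*

*(ii) There is a nonempty open set $U\subset\Theta$ with the following property. For every compact $\Omega\subset U$ and all sufficiently large $C$, every orbit from $\Omega$ stays in $\Theta$ and satisfies*

$$
F_{t+1}-F_t\ge\frac{T_t}{2C}\quad\text{for all }t,\qquad F_t\to\sup_\Theta F. \tag{21}
$$

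*(iii) For some $C>0$, there is a set of initial points of positive measure whose orbits stay in $\Theta$ and satisfy $F_{t+1}-F_t\ge aT_t$ for all $t$. The number $a>0$ may depend on the orbit.*

*If there is only one cluster, or no mixed cluster, then (ii) holds with $U=\Theta$.*

**Proof.** Clearly (ii) implies (iii). Steps 1 and 2 show that (i) implies (ii), and Step 3 shows that (iii) implies (i). When there is only one cluster we put $\varepsilon=0$.

**Step 1: A uniform form of (4).** Let $M$ be admissible. Suppose that $\varepsilon\|W\|^2\le A$ and that $\|W_g\|\le A$ for every mixed $g$. Constants in this step may depend on $A$.

We have $\|P_j\|\|R_j\|\le K$ for all $j$. For a class in a mixed cluster this follows from Lemma 3. For any other class it follows from $\|G_j\|\le K\varepsilon$. In particular $\|R_j\|\le K$. For large $C$ we therefore have $M'\in\Theta$ and $\|P_j'-P_j\|\le K\|P_j\|\|R_j\|/C$.

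The numbers $\xi_{ij}=-\frac12x_i^\top(P_j'-P_j)x_i$ then satisfy
$$
|\xi_{ij}|\le\tfrac12,\qquad\xi_{ij}^2\le K\|P_j\|^2T/C^2.
$$
Keep $\beta$ fixed in the definition of $\Phi(P')$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we get
$$
F(M')-F(M)\ge-\sum_i\log\sum_jp_{ij}e^{\xi_{ij}-\xi_{ik_i}}
\ge\sum_{i,j}c_{ij}\xi_{ij}-\sum_{i,j}p_{ij}(\xi_{ij}-\xi_{ik_i})^2.
$$
By (7), the first sum on the right is at least $3T/(4C)$ once $\|R_j\|\le C\kappa_j/3$.

In the second sum, nonzero inner terms involve only mixed clusters and contribute at most $KT/C^2$. Cross terms contribute at most $K\varepsilon\|W\|^2T/C^2\le KT/C^2$. Hence $F(M')-F(M)\ge T/(2C)$ for $C\ge C_1(A,B)$.

**Step 2: The bounds persist.** Assume $(*)$. We first choose $U$ so that $W_g$ stays bounded for mixed $g$. If no cluster is mixed, take $U=\Theta$. If there is only one cluster, its pooled matrix is conserved, and again we take $U=\Theta$.

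In the remaining case there is exactly one mixed cluster $g_0$, together with some single classes. Take $u$ as in $(*)$. By a small perturbation, make $u_j$ strictly concave for $j\notin g_0$. Give each class in $g_0$ the standard Gaussian, and give each other class the Gaussian proportional to $e^{Lu_j}$. Then $S_{g_0}=I$, and $m(W)\to\infty$ as $L\to\infty$. So the open set
$$
U=\{M\in\Theta:\ S_{g_0}\succ I/2,\ \ m(W)>4K_0\nu\}
$$
is nonempty. By (11) and (12), an orbit from $U$ satisfies $\|S(t)-S(0)\|\le K_0\nu/m_0<1/4$ as long as it stays in $\Theta$. Thus $S_{g_0}(t)\succeq I/4$.

In each case, given a compact $\Omega\subset U$, choose $B$ so that all points of $\Omega$ are admissible. If $M(0),\dots,M(t)$ are admissible, the bounds just obtained and Theorem 1 give the hypotheses of Step 1. The number $A$ is independent of $t$ and of $C\ge C_0$. Step 1 gives the growth inequality, which makes $M(t+1)$ admissible. By induction, the inequality holds for all $t$.

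Since $F\le0$, we have $T_t\to0$. Applying (9), with $Q$ equal to the tuple $P$ of an arbitrary point of $\Theta$, gives $F_t\to\sup_\Theta F$.

**Step 3: Necessity.** Suppose $(*)$ fails, and take an orbit as in (iii). It is admissible for some $B$. By Theorem 2 it suffices to show that $\varepsilon_t\|W(t)\|^2\to0$. Constants may depend on $C$ and on the orbit. Both $\sum T_t$ and $\sum\varepsilon_t$ are finite.

Put $\bar R_g=W_g^{1/2}(S_g'-S_g)W_g^{1/2}$. Since $\omega_jM_j\preceq S_g$ for $j\in g$, we have $\|\bar R_g\|^2\le KT$. Moreover, $-\log\det(I+\bar R_g)\le-\operatorname{tr}\bar R_g+\|\bar R_g\|^2$ when $\|\bar R_g\|\le1/2$. For large $t$, (11) and Lemma 4 therefore give
$$
\Psi_{t+1}-\Psi_t\le s_t\big(\log(1/\varepsilon_t)+K\big)+KT_t.
$$
Now $\varepsilon_t\log(1/\varepsilon_t)\le2\varepsilon_t\log t+t^{-2}$, and $\sum_{1\le r\le t}\varepsilon_r\log r=o(\log t)$. Thus $\Psi_t\le o(\log t)$, and

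$$
\|W(t)\|\le t^{o(1)}. \tag{22}
$$

Choose a representative $k(g)$ of each cluster and a separating tuple $u$ whose gaps at cross pairs are at least $1$. From the scores at time $t\ge2$ form
$$
v_j=\ell_j-\ell_{k(g(j))}+(\log t)\,u_j.
$$
By Lemma 3, these polynomials have coefficients $O(\log t)$, and their cross posteriors are $O(1/t)$. Their posterior ratios within a cluster are those of $\ell$. Their conditional log-likelihood is therefore at least
$$
\sum_i\log\frac{p_{ik_i}}{\sum_{j\sim k_i}p_{ij}}-\frac Kt\ \ge\ F_t+\varepsilon_t-\frac Kt.
$$
So $\Phi(Q)\ge F_t+\varepsilon_t-K/t$ for some $Q$ with $\|Q\|\le K\log t$.

Choose $r\le t$ with $T_r\le K/t$, and apply (9) at $M(r)$. Since $F_r\le F_t$, we obtain $\varepsilon_t\le K(\log t)/\sqrt t$. Together with (22), this gives $\varepsilon_t\|W(t)\|^2\to0$. Q.E.D.

## 6. LOSS OF GROWTH FOR LARGE CONSTANTS

**Theorem 4.** *Suppose the sample is regular and $(*)$ fails. Let $\Omega\subset\Theta$ be compact and let $B>0$. There is $C_0$ such that, for every $C\ge C_0$ and almost every initial point in $\Omega$, the following hold.*

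*(a) The iteration with $C_j=C\kappa_j$ reaches, after finitely many steps, either a covariance that is not positive definite or a point with $F<-B$.*

*(b) The iteration with the safeguarded constants (5) stays in $\Theta$ and reaches a point with $F<-B$ after finitely many steps.*

**Proof.** Enlarging $B$ strengthens both claims. We may therefore assume that $\operatorname{tr}\sum\kappa_jM_j\le B$ on $\Omega$.

(a) An orbit that avoids both outcomes is admissible forever. By Theorem 1 it satisfies $\varepsilon_t\|W(t)\|^2\to0$. By Theorem 2 its initial point lies in a null set.

(b) By (6), $d_j=\max(0,-\lambda_{\min}(R_j))$. Rule (5) therefore gives $M_j'\succeq M_j/2$, and the orbit stays in $\Theta$. We show that, for large $C$, the safeguard is never used on an orbit with $F_t\ge-B$ for all $t$. Then (a) applies.

Let $M$ be the first point of such an orbit at which $2d_j>C\kappa_j$ for some $j$. Up to this point the orbit is the unsafeguarded one, so Theorem 1 gives $\varepsilon\|W\|^2\le K$. For $C\ge1$, the next point $M'$ is admissible with a larger value of $B$ that does not depend on $C$.

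By Lemma 3, the differences within clusters of both $P$ and $P'$ are bounded. Also $\|\sum_{k\in g}G_k\|\le K\varepsilon$ and $P_k'\preceq2P_k$. Hence
$$
\sum_k\operatorname{tr}\big(G_k(P_k-P_k')\big)\le K+K\varepsilon\|W\|\le K.
$$
By (7), every term on the left is nonnegative. For the class $j$ we have $C_j=2d_j$, and the eigenvalue $-d_j$ of $R_j$ alone contributes
$$
\frac{d_j^2}{2d_j-d_j}=d_j>\frac{C\kappa_j}2.
$$
This is impossible for large $C$. Q.E.D.

Taking $B>-\min_\Omega F$ shows that almost every safeguarded run reaches a model worse than its initial one. By the Example, this happens on an open set of samples with $n=1$, where the diagonal and full covariance transformations coincide. So (4) cannot be strengthened to growth along whole orbits with one sufficiently large constant, for either type of transformation.

The positive part of Theorem 3 is proved only for the objective (2). We make no claim about fixed priors, variance floors, or the number of steps before the fall in Theorem 4.
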